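# Margin Bounds for Conditional Probability Estimators: The Price of Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A booster of conditional probability estimators outputs a convex combination of base hypotheses from a class $\mathcal H$, each mapping an instance to a distribution over $k$ labels. The known margin bound for such ensembles under total variation loss holds for any number of rounds, but it needs about $k\log|\mathcal H|$ examples, and the factor $k$ has been removed only under a smoothness assumption. We determine the true exponent of $k$. For ensembles that fit the sample exactly, the worst-case sample complexity over large classes is $\Theta(\sqrt k\log|\mathcal H|)$. Under any fixed positive tolerance it jumps to $k^{1-o(1)}\log|\mathcal H|$. Hence no dimension-free margin bound exists, and allowing an arbitrary power of $\log|\mathcal H|$ does not help. We also settle the question for other norms. A Banach space admits a dimension-free margin bound if and only if it has nontrivial type, and in infinite dimensions the optimal exponent of the margin is the conjugate of the type exponent.

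## Introduction

Gutfreund, Kontorovich, Levy, and Rosen-Zvi (2014) study the problem of learning a map $p^*$ from instances to distributions over $k$ labels, given examples $(X,p^*(X))$. Their booster, `Adacond`, returns a convex combination $f$ of base hypotheses. Write $\ell_f(x)=\|f(x)-p^*(x)\|_{\rm TV}$. Their Theorem 4 says that, with probability $1-\delta$ over a sample $S$ of $n$ points drawn from $D$, every $f\in\mathrm{conv}(\mathcal H)$ satisfies

$$\Pr_D[\ell_f>\epsilon+\gamma]\le\Pr_S[\ell_f>\epsilon]+O\left(\sqrt{\frac1n\Big(\frac{k\log n\log|\mathcal H|}{\gamma^2}+\log\frac1\delta\Big)}\right).\tag{1}$$

As in the margin theory of binary boosting, the number of rounds does not appear. The number of labels does, so the bound says nothing when labels outnumber examples.

The last section of that paper tries to remove $k$. It succeeds for smooth estimators and shows by example that the underlying concentration argument breaks down for peaked ones. The example is an obstacle to one proof, and it leaves open whether ensembles really overfit more as $k$ grows. There is reason to hope that they do not. Each example reveals an entire distribution, and a single hypothesis can be validated with $O(1)$ examples whatever $k$ is.

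**Main results** We show that ensembles do overfit more, and we determine the exponent. Let $n_k(m;\epsilon,\gamma)$ be the number of examples after which training loss at most $\epsilon$ certifies loss at most $\epsilon+\gamma$ on half of the population, for all ensembles over all classes of size $m$. For fixed $\epsilon,\gamma$ with $\epsilon+\gamma<1$, and for large $k$ and $m$, we prove (Theorem 5)

$$n_k(m;0,\gamma)=\Theta(\sqrt k\log m),\qquad k^{1-o(1)}\log m\le n_k(m;\epsilon,\gamma)\le O\Big(\frac{k}{\log k}\log m\Big)\quad(\epsilon>0).$$

For instance, an ensemble can be within $0.01$ of the target on each of $k^{0.99}\log m$ training examples, and at distance $0.99$ from it on $99\%$ of the population.

The rates $\sqrt k$ and $k/\log k$ are those of identity testing and tolerant testing of distributions. We obtain them by showing that every tester yields a margin bound (Theorem 1). The lower bounds use ensembles that store the identity of the training set in a locally decodable form.

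Small classes do not escape. With $k=m$ the sample complexity exceeds every power of $\log m$, and it can be linear in $k$ when $\log m\le k^{0.01}$ (Theorem 7). Finally, we characterize the norms that admit dimension-free margin bounds and find the optimal exponent of $\gamma$ for each infinite-dimensional space (Theorem 8).

**Related work** Margin bounds that ignore the number of rounds originate with Schapire et al. (1998). Grønlund et al. (2019) give nearly matching lower bounds in the binary case. Both the binary bound and (1) are proved by approximating an ensemble with a short random average, which is Maurey's method (Pisier 1981). Dimension-free approximation of this kind is possible exactly in spaces of nontrivial type; see Ivanov and Kadets (2026). That fact gives no lower bound on generalization, and our $\sqrt k$ bound shows that generalization can be much cheaper than approximation. Type also governs linear classification when the *instances* lie in a Banach space (Mendelson and Schechtman 2004), which is a different problem. Qian and Ge (2026) analyze boosting by geometric medians. Their generalization bound requires that enough ensemble members be individually accurate. For the loss of a mixture, we know of no earlier improvement on the factor $k$ in (1), and of no lower bound that grows with $k$.

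Feldman (2016) showed that uniform convergence for convex losses can require a sample size linear in the dimension. His losses are maxima of many linear functions, whereas ours is a prescribed norm. The idea that locally decodable codes (Katz and Trevisan 2000) obstruct uniform laws of large numbers is due to Briët, Dvir, and Gopi (2017).

Our constructions borrow several tools. The main code is built from a tensor power of the coded caching scheme of Maddah-Ali and Niesen (2014). It produces replicated secret shares (Ito, Saito, and Nishizeki 1989), which we convert locally as in Cramer, Damgård, and Ishai (2005). The amplification step is the reduction from entropy to distance from uniformity of Goldreich, Sahai, and Vadhan (1999). The two codes in Theorem 7 are standard in private information retrieval (Beimel, Ishai, and Kushilevitz 2005; Woodruff and Yekhanin 2007).

## Preliminaries

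Logarithms are natural. Instance spaces are countable, to avoid questions of measurability. A *problem* consists of a distribution $D$ on an instance space $\mathcal X$, a target $p^*$, and a finite class $\mathcal H$. Until the last section, the target and the hypotheses map $\mathcal X$ to distributions on $k$ labels, and $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$. A distribution $\alpha$ on $\mathcal H$ defines the ensemble $f_\alpha=\sum_h\alpha_hh\in\mathrm{conv}(\mathcal H)$.

Fix a tolerance $\epsilon\ge0$ and a margin $\gamma>0$. A sample $S$ is *misleading* if some $f\in\mathrm{conv}(\mathcal H)$ has $\ell_f\le\epsilon$ on all of $S$, and yet $\Pr_D[\ell_f>\epsilon+\gamma]>1/2$. For $m\ge2$, let $n_k(m;\epsilon,\gamma)$ be the least $n$ such that, in every problem with $k$ labels and $|\mathcal H|\le m$, an i.i.d. sample of size $n$ is misleading with probability at most $1/2$. This quantity is nondecreasing in $k$ and $m$. Every bound of the form (1) needs at least this many examples before its error term, at $\delta=1/2$, drops to $1/2$.

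We say that $\mathcal H$ *shatters* a finite set $\mathcal X$ *at levels* $(a,a')$ if for every $z\in\{0,1\}^{\mathcal X}$ some $f_z\in\mathrm{conv}(\mathcal H)$ has loss at most $a$ wherever $z(x)=1$ and at least $a'$ wherever $z(x)=0$. Suppose that this holds with $a\le\epsilon$, $a'>\epsilon+\gamma$ and $|\mathcal H|\le m$. Take $D$ uniform and let $z$ be the indicator of the sample. Every sample of fewer than $|\mathcal X|/2$ points is then misleading, so

$$n_k(m;\epsilon,\gamma)\ge|\mathcal X|/2.\tag{2}$$

We use the following known results. In the first two, $p$ is a known distribution on $k$ labels, we see independent draws from an unknown $p'$, and the error probability is at most $1/8$.

* **Identity testing.** $O(\sqrt k/\gamma^2)$ draws suffice to distinguish $p'=p$ from $\|p'-p\|_{\rm TV}>\gamma$ (Valiant and Valiant 2017; see also Canonne et al. 2022, Theorem 2.1).
* **Distance estimation.** $C(\gamma)k/\log k$ draws suffice to estimate $\|p'-p\|_{\rm TV}$ to within $\gamma/2$ (Valiant and Valiant 2011; Jiao, Han, and Weissman 2018, Theorem 2).
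* **Leftover hash lemma.** Let $\omega$ be a random binary vector whose atoms have mass at most $\mu$. Let $\Lambda$ be an independent uniform binary matrix with $\lambda$ rows. Then $(\Lambda,\Lambda\omega)$ is within $\frac12\sqrt{2^\lambda\mu}$ of uniform in total variation (Håstad et al. 1999).

## Generalization bounds

The proof of (1) draws enough members of an ensemble to reconstruct its prediction. It suffices to draw enough to decide whether the prediction is good.

For a function $\varphi:\mathcal H^s\times\mathcal X\to[0,1]$, write $\varphi_\alpha(x)=\mathbf E_{\mathbf h\sim\alpha^s}\varphi(\mathbf h,x)$. Call $\varphi$ an *$(s,\beta)$-test* if, for all $\alpha$ and $x$,

$$\mathbf 1[\ell_{f_\alpha}(x)>\epsilon+\gamma]-\beta\ \le\ \varphi_\alpha(x)\ \le\ \mathbf 1[\ell_{f_\alpha}(x)>\epsilon]+\beta.$$

**Theorem 1.** *Suppose that $|\mathcal H|\le m$ and that an $(s,1/8)$-test exists. Then a sample of size $n\ge16s\log m$ is misleading with probability at most $1/2$. Moreover, for any $n\ge2$, with probability at least $1-\delta$ every $f\in\mathrm{conv}(\mathcal H)$ satisfies*

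$$\Pr_D[\ell_f>\epsilon+\gamma]\le\Pr_S[\ell_f>\epsilon]+O\left(\sqrt{\frac{s\log n\log m+\log(1/\delta)}n}\right).$$

*Proof.* Let $\varphi$ be an $(s,\beta)$-test. By Hoeffding's inequality and a union bound, with probability $1-\delta$ every tuple $\mathbf h\in\mathcal H^s$ satisfies

$$\mathbf E_D\varphi(\mathbf h,\cdot)\le\mathbf E_S\varphi(\mathbf h,\cdot)+\sqrt{\frac{s\log m+\log(1/\delta)}{2n}}.$$

Averaging over $\mathbf h\sim\alpha^s$ gives, for all $\alpha$ at once,

$$\Pr_D[\ell_{f_\alpha}>\epsilon+\gamma]\le\Pr_S[\ell_{f_\alpha}>\epsilon]+2\beta+\sqrt{\frac{s\log m+\log(1/\delta)}{2n}}.$$

The first claim is the case $\beta=1/8$, $\delta=1/2$. For the second, regard $\varphi$ as a rejection probability and take a majority vote over $O(\log n)$ independent runs. This gives an $(O(s\log n),1/n)$-test. □

**Corollary 2.** *The factor $k/\gamma^2$ in (1) may be replaced by $C(\gamma)k/\log k$. When $\epsilon=0$, it may be replaced by $\sqrt k/\gamma^2$. Furthermore, $n_k(m;\epsilon,\gamma)\le C(\gamma)\frac{k}{\log k}\log m$ and $n_k(m;0,\gamma)=O(\sqrt k\log m/\gamma^2)$.*

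*Proof.* Given $\mathbf h$ and $x$, draw labels $Y_i\sim h_i(x)$ independently. Let $\varphi(\mathbf h,x)$ be the probability that the tester for $p^*(x)$ rejects them. When $\mathbf h\sim\alpha^s$, the $Y_i$ are i.i.d. with law $f_\alpha(x)$. So the identity tester gives a test for $\epsilon=0$, and the distance estimator with threshold $\epsilon+\gamma/2$ gives a test for any $\epsilon$. □

## The ensemble construction

To apply (2), we must encode a long message $z$ in an ensemble whose members each carry few bits. The loss at $x$ must reveal $z(x)$.

### From codes to ensembles

Let $2\le d\le q$. A *$(q,d)$-code* on a finite set $\mathcal X$, with *length* $N$ and *storage* $b$, consists of the following.

* A set $G$ of size $N$. The pairs $(j,v)\in[q]\times G$ are called *servers*. Given a message $z\in\mathbb F_2^{\mathcal X}$, server $(j,v)$ stores a string $W_{j,v}(z)\in\{0,1\}^b$.
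* Permutations $\pi_{x,j}$ of $G$, for $x\in\mathcal X$ and $j\in[q]$. At instance $x$, the servers $(j,\pi_{x,j}(g))$, $j\in[q]$, form *group* $g$.
* Bits $\rho_J(z,x,g)$, called *pieces*, indexed by the sets $J\subseteq[q]$ with $|J|<d$.

We require two properties, for all $z$, $x$ and $g$:

(i) $\sum_J\rho_J(z,x,g)=z(x)$ in $\mathbb F_2$.

(ii) If $j\notin J$, then $\rho_J(z,x,g)$ is a function of $j,J,x,g$ and $W_{j,\pi_{x,j}(g)}(z)$.

Let $U\subset\mathbb F_2^d$ be the set of vectors of even weight, and put $\Omega=U\times\mathbb F_2$, so that $|\Omega|=2^d$. For $a\in\mathbb F_2^d$, let $\nu_a$ be the law of $(u,a_c+u_c)$, where $u\in U$ and $c\in[d]$ are independent and uniform. Writing $|\cdot|$ for Hamming weight,

$$\nu_a(u,1)=2^{1-d}\theta,\qquad\nu_a(u,0)=2^{1-d}(1-\theta),\qquad\text{where }\theta=|a+u|/d.\tag{3}$$

As $u$ ranges over $U$, the vector $a+u$ ranges over all vectors with the parity of $a$. Thus, up to relabeling, $\nu_a$ depends only on that parity.

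**Lemma 3.** *Let $R\ge1$ and $q=d^R$. A $(q,d)$-code yields a class $\mathcal H$ of at most $qN2^b$ estimators, with label set $G\times\Omega^R$, and ensembles $f_z\in\mathrm{conv}(\mathcal H)$ with the following property. Under $f_z(x)$, the coordinate $g\in G$ is uniform. Given $g$, the other coordinates have law $\nu_{a^1}\otimes\cdots\otimes\nu_{a^R}$, for some vectors $a^i=a^i(z,x,g)$ of parity $z(x)$.*

*Proof.* Identify $[q]$ with $[d]^R$. For each $i\in[R]$ and each $J$ with $|J|<d$, choose

$$c(J,i)\in[d]\setminus\{j_i:j\in J\}.$$

Define $a^i_c=\sum_{J:\,c(J,i)=c}\rho_J(z,x,g)$. By (i), the vector $a^i$ has parity $z(x)$. If $c(J,i)=j_i$, then $j\notin J$. So by (ii), the $j$th server of group $g$ can decode $a^i_{j_i}$ from its string, for every $i$. Extend these decoding maps arbitrarily to all of $\{0,1\}^b$.

Let $\mathcal H$ consist of the estimators $h_{j,v,w}$ in Figure 1, and put

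$$f_z=\frac1{qN}\sum_{j,v}h_{j,v,W_{j,v}(z)}.$$

When $(j,v)$ is uniform, so is $(j,g)$. Given $g$, the pairs $(j_i,u^i)$ are therefore independent and uniform, which gives the stated product law. □

> **Parameters:** $j\in[d]^R$, $v\in G$, $w\in\{0,1\}^b$. **Input:** an instance $x$.
>
> 1. Set $g:=\pi_{x,j}^{-1}(v)$.
> 2. Decode bits $y_1,\dots,y_R$ from $w$, as server $(j,v)$ would decode $a^1_{j_1},\dots,a^R_{j_R}$.
> 3. Draw $u^1,\dots,u^R$ independently and uniformly from $U$.
>
> **Output:** the law of the label $\big(g,\,(u^i,\,y_i+u^i_{j_i})_{i\le R}\big)$.

Figure 1: The base estimator $h_{j,v,w}$.

### Making the parity visible

From now on $d$ is even. For $\psi:[0,1]\to\mathbb R$ and $\sigma\in\{0,1\}$, let $\mathrm{Av}_\sigma(\psi)$ be the average of $\psi(|a|/d)$ over all $a\in\mathbb F_2^d$ of parity $\sigma$. Then

$$\mathrm{Av}_0(\psi)-\mathrm{Av}_1(\psi)=2^{1-d}\sum_{i=0}^d(-1)^i\binom di\psi(i/d).\tag{4}$$

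Suppose that $\psi$ is continuous on $[0,1]$ and smooth on $(0,1)$. By the mean value theorem for finite differences, there is a $\theta\in(0,1)$ with

$$\mathrm{Av}_0(\psi)-\mathrm{Av}_1(\psi)=2^{1-d}d^{-d}\psi^{(d)}(\theta).\tag{5}$$

In our applications this gap is exponentially small in $d$. The next lemma makes the gap in loss nearly maximal, at a cost that does not depend on $N$.

**Lemma 4.** *For each $\beta\in(0,1/2)$ there is a constant $C_\beta$ such that, for every even $d$, there are integers $q,L\le\exp(e^{C_\beta d})$ with the following property. Every $(q,d)$-code on $\mathcal X$ yields a class of at most $qN2^b$ estimators on $LN$ labels that shatters $\mathcal X$ at levels $(\beta,1-\beta)$. For $d=2$ the levels may be taken to be $(0,1-\beta)$. In both cases $p^*(x)$ is the uniform distribution for every $x$.*

*Proof.* The coordinate $g$ is uniform under both $f_z(x)$ and the target. The loss is therefore the average over $g$ of the conditional distances, and we may fix $g$. Put $\sigma=z(x)$ and $P=\nu_{a^1}\otimes\cdots\otimes\nu_{a^R}$.

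Let $d=2$. By (3), $\nu_a$ is uniform on $\Omega$ for odd $a$, and uniform on half of $\Omega$ for even $a$. The distance of $P$ from uniform is thus $0$ if $\sigma=1$, and $1-2^{-R}$ if $\sigma=0$. Take $R=\lceil\log_2(1/\beta)\rceil$.

For general $d$, let $\psi$ be the binary entropy function. By (3), each $\nu_{a^i}$ has entropy $H_\sigma=(d-1)\log2+\mathrm{Av}_\sigma(\psi)$. We have

$$\psi^{(d)}(\theta)=-(d-2)!\,\big(\theta^{1-d}+(1-\theta)^{1-d}\big)\le-(d-2)!\,2^d.$$

Hence (5) gives

$$\Delta:=H_1-H_0\ge2(d-2)!/d^d\ge e^{-2d}.$$

Take $R=\lceil32d^2e^{4d}/\beta\rceil$. Call $\omega\in\Omega^R$ *typical* if $|-\log P(\omega)-RH_\sigma|\le R\Delta/4$. On the support of $\nu_a$, the function $-\log\nu_a$ lies in $[0,2d]$, so its variance is at most $d^2$. By Chebyshev's inequality, the atypical points have mass at most $16d^2/(R\Delta^2)\le\beta/2$. Also $e^{-R\Delta/8}\le8/(R\Delta)\le\beta/2$.

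Choose an integer $\lambda$ with

$$e^{R(H_0+H_1)/2}\le2^\lambda\le2e^{R(H_0+H_1)/2}.$$

Identify $\Omega^R$ with $\mathbb F_2^{dR}$. In every base estimator, replace the label $(g,\omega)$ by $(g,\Lambda,\Lambda\omega)$, where $\Lambda$ is an independent uniform $\lambda\times dR$ binary matrix. This operation commutes with forming mixtures.

If $\sigma=1$, condition $P$ on the typical set. This changes $P$ by at most $\beta/2$ in total variation and leaves atoms of mass at most $2e^{-RH_1+R\Delta/4}$. By the leftover hash lemma, the distance from uniform is at most $\beta/2+e^{-R\Delta/8}\le\beta$.

If $\sigma=0$, the typical set $T$ has size at most $e^{RH_0+R\Delta/4}\le2^\lambda e^{-R\Delta/4}$. The event $\{(\Lambda,y):y\in\Lambda T\}$ has probability at least $1-\beta/2$ under our distribution and at most $\beta/2$ under the uniform one. So the distance is at least $1-\beta$.

Finally, $q=d^R$ and $L=2^{\lambda(dR+1)}$, where $\lambda\le dR+1$. Both are at most $\exp(e^{C_\beta d})$. □

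## Lower bounds

### Large hypothesis classes

**Theorem 5.** *Fix $\epsilon\ge0$ and $\gamma>0$ with $\epsilon+\gamma<1$. There are constants $c,C>0$, depending on $\epsilon$ and $\gamma$, such that the following holds for all sufficiently large $k$ and all $m\ge m_0(k,\epsilon,\gamma)$.*

*(a) If $\epsilon=0$, then*
$$c\sqrt k\,\log m\ \le\ n_k(m;0,\gamma)\ \le\ C\sqrt k\,\log m.$$

*(b) If $\epsilon>0$, then*
$$k^{1-C/\log\log k}\log m\ \le\ n_k(m;\epsilon,\gamma)\ \le\ C\frac k{\log k}\log m.$$

**Remark:** Part (b) determines the exponent of $k$ but leaves a gap of $k^{o(1)}$, which we have not closed. The threshold $m_0$ in our proof is very large. Small classes are treated in Theorem 7.

The proof rests on a code whose message is about $N^{1-1/d}$ times longer than the storage of one server. The exponent must not deteriorate with $q$, because Lemma 4 needs $q$ much larger than $d$.

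**Lemma 6.** *Let $2\le d\le q$, let $r\ge4q$ be a power of two, and put $N=r^d$. For all sufficiently large $m$, there is a $(q,d)$-code of length $N$ with*

$$qN2^b\le m\qquad\text{and}\qquad|\mathcal X|\ge\frac16\Big(\frac r{2q}\Big)^{d-1}\log m.$$

*Proof.* Let $G=\mathbb Z_N$. Let $\mathcal A$ be the set of multisets of $r$ elements of $G$, and put $F=|\mathcal A|=\binom{N+r-1}r$. We need two counts. First, the number of $A\in\mathcal A$ containing a given element is

$$\binom{N+r-2}{r-1}\le\frac{Fr}N.\tag{6}$$

Second, adding $1$ to every element of a multiset of size $r+1$ adds $r+1$ to its sum, and $r+1$ is a unit of $\mathbb Z_N$. So all sums are equally frequent, and the number of multisets of size $r+1$ with a given sum is

$$\frac1N\binom{N+r}{r+1}=\frac{F(N+r)}{N(r+1)}\le\frac{2F}r.\tag{7}$$

*Groups.* We first build a code on $\mathcal X_0=\mathcal A^q$. For $x=(A_1,\dots,A_q)$ and $g\in G$, put

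$$v_i=\pi_{x,i}(g)=g-\mathrm{sum}(A_i).$$

Let $B_i$ be $A_i$ with one copy of $v_i$ adjoined. Thus $B_i$ has size $r+1$ and sum $g$. Let $\partial B_i\subseteq\mathcal A$ be the set of multisets obtained by deleting one element of $B_i$. Then $A_i\in\partial B_i$, and every other member of $\partial B_i$ contains $v_i$.

For each $J\subseteq[q]$, of any size, let $\xi_J(z,x,g)$ be the sum of $z$, modulo 2, over the product set whose $i$th factor is

$$\partial B_i\ \text{ if }i\in J,\qquad\partial B_i\setminus\{A_i\}\ \text{ if }i\notin J.$$

Modulo 2, the indicators of these two sets add up to the indicator of $\{A_i\}$. Multiplying these $q$ identities gives

$$\sum_{J\subseteq[q]}\xi_J(z,x,g)=z(x).\tag{8}$$

*Storage.* Server $(j,v)$ keeps two tables.

The first lists $z(A'_1,\dots,A'_q)$ for all points with $v\in A'_j$. By (6), it has at most $F^qr/N=F^qr^{1-d}$ entries. Whenever $\pi_{x,j}(g)=v$, it determines $\xi_J(z,x,g)$ for every $J\not\ni j$.

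The second lists $\xi_J(z,x,g)$ for all $J\ni j$ with $|J|\ge d$ and all $(x,g)$ with $\pi_{x,j}(g)=v$, using one entry for each distinct product set. For fixed $J$, the product set is determined by:

* the multiset $A_j$, which together with $v$ determines $B_j$ and $g$;
* the multisets $A_i$ for $i\notin J$, which together with $g$ determine the corresponding $B_i$;
* the multisets $B_i$ for $i\in J\setminus\{j\}$, each of which has sum $g$.

By (7), there are at most $F^q(2/r)^{|J|-1}$ possibilities. Since $2q/r\le1/2$, the total storage $b_0$ satisfies

$$b_0\le F^q\Big(r^{1-d}+\sum_{i\ge d-1}(2q/r)^i\Big)\le3\,(2q/r)^{d-1}|\mathcal X_0|.$$

*Pieces.* Every server of group $g$ now knows $\xi_J$ for all $|J|\ge d$. It uses the first table if $j\notin J$, and the second if $j\in J$. Put

$$\rho_\emptyset=\xi_\emptyset+\sum_{|J|\ge d}\xi_J,\qquad\rho_J=\xi_J\quad\text{for }0<|J|<d.$$

Then (ii) holds, and (i) is (8).

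*Copies.* Let $\mathcal X$ be the disjoint union of $t$ copies of $\mathcal X_0$, and let each server concatenate its $t$ strings. This is a $(q,d)$-code of length $N$ and storage $b=tb_0$. For $m\ge(qN2^{b_0})^2$, take the largest $t$ with $qN2^{tb_0}\le m$. Then $tb_0\ge\frac12\log_2m\ge\frac12\log m$, and the bound on $|\mathcal X|=t|\mathcal X_0|$ follows. □

*Proof of Theorem 5.* The upper bounds are Corollary 2.

For the lower bounds, take $\beta=(1-\gamma)/3$ in case (a) and $\beta=\min\{\epsilon,(1-\epsilon-\gamma)/3\}$ in case (b). In case (a) take $d=2$. In case (b) take the largest even $d$ with $e^{C_\beta d}\le\sqrt{\log k}$, so that $d=\Theta(\log\log k)$. Let $q$ and $L$ be given by Lemma 4. They are constants in case (a), and at most $e^{\sqrt{\log k}}$ in case (b).

Let $r$ be the largest power of two with $Lr^d\le k$. Then $r\ge\frac12(k/L)^{1/d}$, which is at least $4q$ for large $k$ in both cases. Lemmas 4 and 6 and inequality (2) give, for large $m$,

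$$n_k(m;\epsilon,\gamma)\ge\frac1{12}\Big(\frac r{2q}\Big)^{d-1}\log m\ge\frac{k^{1-1/d}}{12L(4q)^d}\log m.$$

In case (a) this is $\Omega(\sqrt k\log m)$. In case (b) the denominator is $\exp(O(\sqrt{\log k}\,\log\log k))$, so the bound is $k^{1-O(1/\log\log k)}\log m$. □

### Small hypothesis classes

One might still hope to trade the factor $k$ for a higher power of $\log m$. The next theorem rules this out.

**Theorem 7.** *(a) Fix $\epsilon,\gamma>0$ with $\epsilon+\gamma<1$. For every $K$, we have $n_m(m;\epsilon,\gamma)\ge(\log m)^K$ for all sufficiently large $m$.*

*(b) For every $\zeta>0$ there are $\epsilon,\gamma,c>0$ such that, for infinitely many $k$, some $m$ with $\log m\le k^\zeta$ satisfies $n_k(m;\epsilon,\gamma)\ge ck$.*

**Remark:** By (b), no upper bound of the form $C(\epsilon,\gamma)\,k^a(\log m)^K$ holds with absolute constants $a<1$ and $K$.

*Proof.* (a) Choose an even $d>K+1$. Take $\beta$ as in the proof of Theorem 5(b), and take $q,L$ from Lemma 4. Let $\mathcal X$ be the set of vectors of weight $d-1$ in $\mathbb F_2^t$. The polynomial

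$$\Phi_z(y)=\sum_{x\in\mathcal X}z(x)\prod_{i:\,x_i=1}y_i$$

has degree at most $d-1$ and agrees with $z$ on $\mathcal X$.

Let $G=(\mathbb F_2^t)^{q-1}$. Given $x$ and $g=(y^1,\dots,y^{q-1})$, define $y^q$ by $y^1+\dots+y^q=x$. Put $\pi_{x,j}(g)=(y^i)_{i\ne j}$, which is a permutation of $G$. Expand $\Phi_z(y^1+\dots+y^q)$ into monomials, and let $\rho_J$ be the sum of those that involve exactly the blocks $y^i$, $i\in J$. Only sets with $|J|<d$ occur, so (i) holds. If $j\notin J$, then $\rho_J$ depends only on $z$ and $v=\pi_{x,j}(g)$. Server $(j,v)$ stores all these bits, so (ii) holds with $b\le2^q$.

In the class given by Lemma 4, both the number of labels and the number of hypotheses are $2^{O(t)}$. We can make both at most $m$ with $t=\Theta(\log m)$. Then $|\mathcal X|=\binom t{d-1}=\Omega((\log m)^{d-1})$, and (2) applies.

(b) Choose an integer $\kappa>\max\{2,3/\zeta\}$. Let $\mathbb F$ be the field with $2^\kappa$ elements, and put $q=d=2^\kappa-2$ and $\mathcal X=G=\mathbb F^t$. Fix distinct nonzero $\lambda_1,\dots,\lambda_d\in\mathbb F$, and put $\pi_{x,j}(g)=x+\lambda_jg$.

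Interpolate $z$ by a polynomial $\Phi_z$ of degree at most $d+1$ in each variable. Server $(j,v)$ stores the coefficients of total degree at most $2t$ of the polynomial $Y\mapsto\Phi_z(v+Y)$. This takes $b=\kappa\binom{3t}t\le\kappa8^t$ bits.

The $j$th server of group $g$ can then compute the residue of $\Psi(T)=\Phi_z(x+Tg)$ modulo $(T-\lambda_j)^{2t+1}$. We have $\deg\Psi\le(d+1)t<d(2t+1)$. By the Chinese remainder theorem, $z(x)=\Psi(0)$ is a sum of $d$ terms, the $j$th being a linear function of the $j$th residue. Apply an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that sends $1$ to $1$, and call the image of the $j$th term $\rho_{[d]\setminus\{j\}}$. With all other pieces zero, this is a $(d,d)$-code.

Use Lemma 3 with $R=1$ and the uniform target. Then $k=2^d|\mathcal X|$, and $\log|\mathcal H|=O(8^t)=O(k^{3/\kappa})$, which is at most $k^\zeta$ for large $t$. By (3), the loss of $f_z$ at $x$ is exactly $\mathrm{Av}_{z(x)}(\psi)$, where $\psi(\theta)=|\theta-1/2|$. By (4),

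$$\mathrm{Av}_0(\psi)-\mathrm{Av}_1(\psi)=\frac{2^{2-d}}d\sum_{i<d/2}(-1)^i\binom di\Big(\frac d2-i\Big)=\frac{2^{2-d}}d\binom{d-2}{d/2-1}>0.$$

For the last equality, note that the sum is the coefficient of $T^{d/2-1}$ in $(1-T)^d(1-T)^{-2}$, and that $d/2-1$ is even. Take $\epsilon=\mathrm{Av}_1(\psi)$, let $\gamma$ be half the gap, and apply (2). □

## Dimension-free bounds

### Which norms admit them

`Adacond` is defined for a general norm, so we now ask which norms avoid these lower bounds. Let $E$ be a real Banach space. Let the target and the hypotheses take values in its unit ball, with loss $\ell_f(x)=\|f(x)-p^*(x)\|_E$. Define $n_E(m;\epsilon,\gamma)$ as before. Theorem 1 and inequality (2) hold unchanged. The best possible coefficient of $\log m$ is

$$M_E(\gamma)=\sup_{m\ge2,\ \epsilon\ge0}\frac{n_E(m;\epsilon,\gamma)}{\log m}.$$

The space $E$ has *type* $\tau\in[1,2]$ if, for some constant $T$,

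$$\mathbf E\Big\|\sum_i\pm y_i\Big\|\le T\Big(\sum_i\|y_i\|^\tau\Big)^{1/\tau}$$

for all finite sequences in $E$, with independent uniform signs. Let $\tau_E$ be the supremum of such $\tau$, and write $\tau'=\tau/(\tau-1)$.

We use the theorem of Maurey and Pisier (1976). If $E$ is infinite-dimensional, then for every $k$ and every $\mu<1$ there is a linear map $\iota:\mathbb R^k\to E$ with

$$\mu\|y\|_{\tau_E}\le\|\iota y\|_E\le\|y\|_{\tau_E}\qquad\text{for all }y.\tag{9}$$

**Theorem 8.** *Let $E$ be an infinite-dimensional Banach space.*

*(a) If $\tau_E>1$, then $M_E(\gamma)$ is finite for all $\gamma>0$, and $M_E(\gamma)=\gamma^{-\tau_E'+o(1)}$ as $\gamma\to0$.*

*(b) If $\tau_E=1$, then for every $\gamma\in(0,2)$ there is an $\epsilon$ for which $n_E(m;\epsilon,\gamma)$ grows faster than every power of $\log m$. In particular, $M_E(\gamma)=\infty$.*

**Remark:** The upper bound is Maurey's argument, and it also covers finite-dimensional spaces, which have type 2. The new content is that no other argument can improve its exponent. For $\ell_\tau$ with $1<\tau<2$, for example, the familiar $\gamma^{-2}$ must become $\gamma^{-\tau/(\tau-1)+o(1)}$.

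*Proof.* *Upper bound in (a).* Suppose that $E$ has type $\tau>1$. Let $\bar h$ be the average of $s$ independent draws from $\alpha$. Symmetrization gives $\mathbf E\|\bar h(x)-f_\alpha(x)\|\le2Ts^{-1/\tau'}$. By Markov's inequality,

$$\varphi(\mathbf h,x)=\mathbf 1\big[\|\bar h(x)-p^*(x)\|>\epsilon+\gamma/2\big]\tag{10}$$

is an $(s,1/8)$-test for $s=\lceil(32T/\gamma)^{\tau'}\rceil$. Apply Theorem 1 and let $\tau\uparrow\tau_E$.

*Lower bound when $\tau=\tau_E\in(1,2)$.* Fix an even $d$. Combine Lemmas 3 and 6 with $R=1$ and $q=d$. Let $\psi(\theta)=\theta^\tau+(1-\theta)^\tau$. By (3),

$$\|f_z(x)\|_\tau^\tau=(2^{d-1}N)^{1-\tau}\,\mathrm{Av}_{z(x)}(\psi).$$

The derivative

$$\psi^{(d)}(\theta)=\tau(\tau-1)\cdots(\tau-d+1)\big(\theta^{\tau-d}+(1-\theta)^{\tau-d}\big)$$

is positive, because exactly $d-2$ of its factors are negative. By (5), $\|f_z(x)\|_\tau=c_{z(x)}N^{-1/\tau'}$, where $c_0>c_1$ depend only on $d$ and $\tau$.

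Put $c=(c_0-c_1)/3$, and choose $\mu<1$ with $\mu c_0\ge c_1+2c$. Compose all hypotheses with the map $\iota$ of (9), and take the target to be $0$. Probability vectors are mapped into the unit ball. The resulting class shatters $\mathcal X$ at levels

$$\big(c_1N^{-1/\tau'},\ (c_1+2c)N^{-1/\tau'}\big).$$

Given a small $\gamma$, take the largest power of two $r$ for which $N=r^d$ satisfies $cN^{-1/\tau'}\ge\gamma$. By (2) and Lemma 6,

$$M_E(\gamma)\ge\frac1{12}\Big(\frac r{2d}\Big)^{d-1}=\Omega_{d,\tau}\big(\gamma^{-\tau'(1-1/d)}\big).$$

Since $d$ is arbitrary, the exponent is $\tau'$.

*Lower bound when $\tau_E=2$.* A standard scalar example suffices. Let $N$ be the largest power of two with $N^{-1/2}\ge\gamma$, let $\mathcal X=[N]$, and fix a unit vector $y\in E$. The hypotheses are the rows of an $N\times N$ Hadamard matrix and their negatives, multiplied by $y$.

In the basis of rows, any vector in $\{\pm N^{-1/2}\}^N$ has coefficients of $\ell_2$ norm $N^{-1/2}$, and hence of $\ell_1$ norm at most $1$. So it lies in the convex hull of the signed rows. With constant target $y$, the class therefore shatters $\mathcal X$ at levels $(1-N^{-1/2},1+N^{-1/2})$. Thus $M_E(\gamma)\ge N/(2\log2N)=\gamma^{-2+o(1)}$.

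*(b)* Compose the hypotheses and the target from Theorem 7(a) with the map (9). The resulting class shatters the same set at levels $(2\beta,2\mu(1-\beta))$. These levels differ by more than $\gamma$ when $\beta$ is small and $\mu$ is close to $1$. Take $\epsilon=2\beta$. □

### What survives in total variation

Gutfreund et al. remove $k$ from (1) when the deviations of the base estimators have entries of size $O(1/k)$. We can now say how the bound must depend on the hidden constant.

**Corollary 9.** *Fix $\epsilon,\gamma>0$ with $\epsilon+\gamma<1$, and let $B$ divide $k$. Restrict attention to classes whose members give every label probability at most $B/k$. The sample complexity is then $O(B\log m/\gamma^2)$. For large $m$ it is at least $B^{1-o(1)}\log m$ as $B\to\infty$.*

*Proof.* For $h\sim\alpha$, the $y$th entry of $h(x)$ has variance at most $(B/k)[f_\alpha(x)]_y$. By Cauchy–Schwarz, $\mathbf E\|\bar h(x)-f_\alpha(x)\|_{\rm TV}\le\frac12\sqrt{B/s}$. So (10) is an $(s,1/8)$-test for $s=\lceil64B/\gamma^2\rceil$, and Theorem 1 applies.

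For the lower bound, take the problem from Theorem 5(b) on $B$ labels and split each label evenly into $k/B$ labels. All losses are preserved. □

Our lower bounds concern what the training loss of a mixture certifies. Particular algorithms can still have dimension-free guarantees, as two standard arguments show.

First, the training error analysis of `Adacond` bounds the fraction of examples on which the *average member loss* $\sum_h\alpha_h\ell_h(x)$ exceeds the base learner's accuracy $\eta$. This average is a convex combination of scalar functions and dominates $\ell_{f_\alpha}(x)$. The argument of Schapire et al. (1998) therefore gives a dimension-free guarantee at level $\eta+\gamma$. The dependence on $k$ arises only when one wants to certify that the mixture is better than its members.

Second, suppose that some $f_{\alpha^*}$ has loss at most $\epsilon$ everywhere, as it does in our lower bounds (take $z\equiv1$). Run exponentiated gradient (Kivinen and Warmuth 1997) from the uniform $\alpha$, as follows. While some training point $x$ has loss above $\epsilon+\gamma$, let $Y$ be the set of labels on which $f_\alpha(x)$ exceeds $p^*(x)$. Multiply each $\alpha_h$ by $e^{-4\gamma\,h(x)(Y)}$ and renormalize.

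Since $f_\alpha(x)(Y)-f_{\alpha^*}(x)(Y)>\gamma$, Hoeffding's lemma shows that each update lowers $\mathrm{KL}(\alpha^*\|\alpha)$ by at least $2\gamma^2$. The output $f$ is thus determined by a sequence of at most $\log m/(2\gamma^2)$ examples. Sample compression (Floyd and Warmuth 1995) gives, with probability $1-\delta$,

$$\Pr_D[\ell_f>\epsilon+\gamma]=O\Big(\frac{\gamma^{-2}\log m\log n+\log(1/\delta)}n\Big).$$

So a good ensemble can be learned from a sample whose size does not depend on $k$. By Theorem 5, the same sample may be fitted equally well by an ensemble that is nearly singular with respect to the target on almost every new instance.
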